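# The Price of an Unknown Dimension in Two-player Zero-Sum Linear Mixture Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-play in episodic two-player zero-sum Markov games whose transition kernel is a linear combination of the first $d$ members of a known list of features, where $d$ is unknown. When $d$ is known, the minimax duality-gap regret is $\tilde\Theta(dH\sqrt T)$, where $H$ is the horizon and $T$ is the number of steps. We show that the best rate attainable for all $d$ at once is $\tilde\Theta(d^{3/2}H\sqrt T)$ when the initial states are fixed in advance, and $\tilde\Theta(d^2H\sqrt T)$ when they are chosen adaptively. Both upper bounds are achieved by an algorithm, Ada-Nash, that only computes regressions and coarse correlated equilibria. The exponent $3/2$ reflects the presence of a second player. Its lower bound already holds for $H=2$ and a fixed initial state, where we show that a single agent can attain $\tilde O(d\sqrt T)$ without knowing $d$.

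## 1 Introduction

Linear mixture Markov games are a basic model of competitive reinforcement learning with function approximation. Chen, Zhou and Gu (2022) introduced them and proposed Nash-UCRL, whose duality-gap regret is $\tilde O(dH\sqrt T)$ for $d\ge H$ and large $T$. Their matching lower bound turns one player into a dummy. In this sense, learning an equilibrium is no harder than learning to act alone.

That conclusion assumes that the learner knows how many features the model needs. Often one only has a long ordered list of candidates. A single agent can try models of several sizes and compare their returns. This does not work for self-play, because the return of a pair of policies does not reveal how exploitable they are. Moreover, an action that would expose a wrong model may be cheap to play only as part of a mixed strategy. We therefore ask:

> *What does an unknown dimension cost in self-play, and does it cost two players more than one?*

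Consider the smallest exponent $q$ such that one algorithm has regret $\tilde O(d^qH\sqrt T)+\mathrm{poly}(d,H)$ for every $d$. We obtain the following values.

| Initial states | One player | Two players |
|---|---|---|
| One fixed state | $1$ (proved for $H=2$) | $3/2$ |
| Any sequence fixed in advance | between $1$ and $3/2$ | $3/2$ |
| Chosen adaptively | $2$ | $2$ |

Our contributions are as follows.

- We propose Ada-Nash. Started from a guess $d_0$, it has leading regret $\tilde O\big((d+d^{3/2}/d_0)H\sqrt T\big)$ for every $d\ge d_0$. For adaptive initial states, the bound is $\tilde O\big((d^2/d_0)H\sqrt T\big)$.
- We prove that both trade-offs are optimal in $d_0$, $d$, $H$ and $T$, up to logarithmic factors. In the first lower bound, one player penalizes the other for any exploration that is not isotropic.
- We show that adaptation is free, up to logarithmic factors, for one player with $H=2$ and a fixed initial state. The argument applies to stochastic linear bandits with a fixed action set of arbitrary size.

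**Notation.** We write $\|x\|_\Sigma^2=x^\top\Sigma x$, and $[x]_{[u,v]}$ for the projection of $x$ onto $[u,v]$. Unmarked norms are Euclidean or operator norms. We identify $\mathbb R^j$ with the vectors supported on the first $j$ coordinates. The notation $\tilde O$ hides powers of $\iota=\log(4BT/\delta)$, where $B$ is a norm bound and $\delta$ is the failure probability.

## 2 Related Work

**Self-play in Markov games.** Regret bounds for tabular games are due to Bai and Jin (2020) and Liu et al. (2021). Xie et al. (2020) introduced planning with a coarse correlated equilibrium (CCE) of two optimistic value estimates. Minimax rates were obtained by Chen et al. (2022) for linear mixture games and by Li et al. (2027) for linear games. These algorithms take the model dimension as input. We keep the value-targeted regression (Ayoub et al., 2020), variance weighting (Zhou et al., 2021) and CCE planning used in Nash-UCRL, and we add the uncertainty-dependent weights of Zhou and Gu (2022).

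**Model selection.** For nested linear bandits with arbitrary action sets, regret balancing gives $\tilde O(d^2\sqrt T)$ (Pacchiano et al., 2020; Cutkosky et al., 2021). To our knowledge, better dependence on $d$ at rate $\sqrt T$ has required few actions, extra structure in the action set, or a separation between the models (e.g., Ghosh et al., 2021; Zhu and Nowak, 2022).

Marinov and Zimmert (2021) and Zhu and Nowak (2022) prove trade-offs of the form $R_1R_d\gtrsim dT$ between the regrets on a small and a large model. Our lower bounds follow their pattern of hiding a profitable action behind a small cost, and raise the factor $d$ to $d^{3/2}$ and $d^2$. We know of no earlier model selection result for the duality gap in this model.

**Testing and adaptive confidence sets.** Our first test is the method of Lepski (1991). Our second uses the classical fact that a squared distance in dimension $d$ can be estimated to accuracy $\sqrt d$ (Baraud, 2004; Robins and van der Vaart, 2006). Foster et al. (2019) brought such estimators to contextual bandits, under an eigenvalue condition and with regret growing faster than $\sqrt T$. Squared-norm bonuses appear in Luo et al. (2021), and trading regret against squared estimation error is central to Foster et al. (2021).

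Our single-agent algorithm uses Levin's multiscale sampling strategy (see Goldreich, 2014). It also shrinks the model over time, as do Hadiji (2019) and Zhu and Nowak (2022).

## 3 Preliminaries

**Two-player Markov games.** A game has a countable state space $\mathcal S$, finite action sets, a horizon $H$, known rewards $r_h\in[-1,1]$ and unknown kernels $\mathbb P_h$. Write $z=(s,a,b)$ for a state and the actions of the max-player and the min-player. Let $\mathbb P_hV(z)$ and $\mathbb V_hV(z)$ be the mean and variance of $V(s')$ for $s'\sim\mathbb P_h(\cdot\mid z)$.

**Learning objective.** In episode $k\le K$, the learner receives an initial state $s_1^k$ and executes a joint Markov policy $\mu^k$ with marginals $\pi^k,\nu^k$. Let $V_1^{*,\nu}$ and $V_1^{\pi,*}$ be the expected total rewards under best responses to $\nu$ and to $\pi$. With $T=KH$, define
$$
\mathrm{gap}_k=V_1^{*,\nu^k}(s_1^k)-V_1^{\pi^k,*}(s_1^k)\in[0,2H],
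\qquad
\mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{gap}_k.
$$
The initial states are *oblivious* if their sequence is chosen before play. This includes fixed and i.i.d. initial states. They are *adaptive* if $s_1^k$ may depend on earlier episodes.

**Linear mixture games of unknown dimension.** The learner knows $B\ge1$ and a feature list $\phi=(\phi_1,\phi_2,\dots)$, padded with zeros if it is finite. For every $V:\mathcal S\to[-1,1]$, the vector $\phi_V(z)=\sum_{s'}\phi(s'\mid z)V(s')$ has norm at most $1$.

**Definition 1.** A game has *dimension at most $d$* if, for every $h$,
$$
\mathbb P_h(s'\mid z)=\langle\phi(s'\mid z),\theta_h^*\rangle
\quad\text{for some }\theta_h^*\in\mathbb R^d\text{ with }\|\theta_h^*\|\le B.
$$

## 4 Algorithm

Ada-Nash takes a guess $d_0$, which is a power of two. Let $D$ be the largest power of two satisfying
$$
D^2H^2+D^3H\le\sqrt T.
$$
If there is no such $D\ge d_0$, put $D=d_0$. Only the first $D$ features are used. For a large absolute constant $C$, set
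$$
\alpha=\lceil C\iota^2\rceil\ge24,\qquad \lambda=B^{-2},\qquad \kappa=H+9\alpha D^2.
$$

The algorithm keeps a candidate dimension $c$ and sorts episodes into folds $F_0,\dots,F_\alpha$. Only $F_0$ is used for estimation and planning. A *run* is a maximal sequence of episodes with the same $c$.

> **Algorithm 1: Ada-Nash**
>
> **Input:** $d_0,K,H,B,\delta$ and a mode (oblivious or adaptive).
>
> Set $c=d_0$, with all folds empty. For $k=1,\dots,K$:
>
> 1. If Test 1 fires, or if the mode is oblivious and Test 2 fires, double $c$ and empty all folds.
> 2. Set $V_{H+1}^\pm=0$. For $h=H,\dots,1$:
>    - compute $Q_h^+$ and $Q_h^-$ by (4);
>    - let $\mu_h^k(s)$ be a CCE of $\big(Q_h^+(s,\cdot,\cdot),Q_h^-(s,\cdot,\cdot)\big)$;
>    - set $V_h^\pm(s)=\mathbb E_{(a,b)\sim\mu_h^k(s)}Q_h^\pm(s,a,b)$.
> 3. Receive $s_1^k$ and execute $\mu^k$.
> 4. Put the episode into a uniformly random fold.

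Here $V^+$ and $V^-$ estimate the players' own payoffs, which are $r_h/H$ and $-r_h/H$ per step. A CCE is a joint distribution under which neither player can raise the expectation of her own $Q^\pm$ by switching to a fixed action. It is found by linear programming.

We describe the remaining components for one *stream*, meaning one sign and one step $h$. Write $V$ for the current $V_{h+1}^\pm$, and let $\mathcal J=\{c,2c,\dots,D\}$.

**Nested value-targeted regression.** If episode $t$ makes the transition $(z_t,s_t')$ at step $h$, it supplies
$$
x_t=\phi_V(z_t)/\sigma(z_t),\qquad y_t=V(s_t')/\sigma(z_t),
$$
where $V$ and the weight $\sigma$, defined below, are those of episode $t$. Put $\Sigma=\lambda I+\sum_{t\in F_0}x_tx_t^\top$. For $j\in\mathcal J$, define
$$
\begin{aligned}
\hat\theta_j&=\mathop{\rm argmin}_{\theta\in\mathbb R^j,\ \|\theta\|\le B}\ \lambda\|\theta\|^2+\sum_{t\in F_0}(y_t-\langle x_t,\theta\rangle)^2,\\
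\ell_j(z)&=\max\{\langle\phi_V(z),u\rangle:u\in\mathbb R^j,\ \|u\|_\Sigma\le1\}.
\end{aligned}\tag{1}
$$
Thus $\ell_j$ is the usual elliptical width for the first $j$ features, and $\ell_j\le\ell_D$.

**Variance estimator.** For $q=1,2$, run unweighted ridge regression of $V^q(s')$ on $\phi_{V^q}(z)$, using $F_0$, all $D$ features and regularizer $\lambda$. Let $\hat m_q(z)$ be its prediction and $\Lambda_q$ its regularized Gram matrix. Set
$$
\hat v=\Big[\hat m_2-\big([\hat m_1]_{[-1,1]}\big)^2\Big]_{[0,1]},
\qquad
\omega=\sqrt{\alpha D}\,\big(\|\phi_{V^2}\|_{\Lambda_2^{-1}}+2\|\phi_V\|_{\Lambda_1^{-1}}\big),
$$
$$
e=H\omega^2+\kappa\ell_D^2,\qquad \sigma^2=\hat v+1/H+e.\tag{2}
$$

**A bonus that needs no confidence radius.** The usual bonus is $\beta\ell_d$, but neither the radius $\beta$ nor $d$ is known. We use
$$
\Gamma(z)=e(z)+\sum_{j\in\mathcal J}\gamma_j\frac{\ell_j(z)^2}{\sigma(z)^2},
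\qquad \gamma_j=\frac cj\sqrt{\frac KH}.\tag{3}
$$
With $L_h=(H-h+1)/H$, let
$$
Q_h^\pm(z)=\big[\pm r_h(z)/H+\langle\phi_V(z),\hat\theta_c\rangle+\Gamma(z)\big]_{[-L_h,L_h]}.\tag{4}
$$
Every dimension in $\mathcal J$ receives about the same total bonus. The estimates need not be optimistic, but their shortfall over a whole episode will be $O(\beta^2/\gamma_d)$.

**Two misspecification tests.** Test 1 fires if, for some stream and some $j\in\mathcal J\setminus\{c\}$,
$$
\|\hat\theta_c-\hat\theta_j\|_\Sigma^2>4\alpha j.
$$
For Test 2, take a fold $F_l$ with $l\ge1$. Form the matrix whose rows are the first $j$ coordinates of $x_t$, $t\in F_l$, and let $\Pi$ be the orthogonal projector onto its column space. Define
$$
U_{l,j}=\sum_{t\ne t'\in F_l}\Pi_{tt'}\,(y_t-\langle x_t,\hat\theta_c\rangle)\,(y_{t'}-\langle x_{t'},\hat\theta_c\rangle).
$$
Test 2 fires if, for some stream and some $j\in\mathcal J\setminus\{c\}$, more than half of the folds $l\ge1$ have $U_{l,j}>5\alpha(c+\sqrt j)$.

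**Remark 2.** Ada-Nash needs only feature integrals, least squares and CCEs. For finite games, its running time is polynomial in $T$, $\iota$ and the numbers of states and actions.

## 5 Main Results

Whenever the oblivious mode is used, we assume that the initial states are oblivious. The first lemma bounds the error of the candidate model, even when that model is wrong.

**Lemma 3.** Suppose the game has dimension at most $d$, where $d\in[d_0,D]$ is a power of two. With probability at least $1-\delta/2$, after step 1 of every episode we have $c\le d$, and every stream satisfies
$$
\mathbb V_hV\le\sigma^2\le\mathbb V_hV+2/H+2e,
\qquad
\|\hat\theta_c-\theta_h^*\|_\Sigma^2\le\beta^2.\tag{5}
$$
Here $\beta^2=24\alpha(c+\sqrt d)$ in the oblivious mode, and $\beta^2=9\alpha d$ in the adaptive mode.

**Theorem 4 (Upper bounds).** For every $d\ge d_0$ and every game of dimension at most $d$, with probability at least $1-\delta$,
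$$
\mathrm{Regret}(K)\le O(d^4H^4+d^6H^2)+
\begin{cases}
\tilde O\big((d+d^{3/2}/d_0)H\sqrt T\big)&\text{in the oblivious mode},\\[2pt]
\tilde O\big((d^2/d_0)H\sqrt T\big)&\text{in the adaptive mode}.
\end{cases}
$$

Taking $d_0=1$ gives the rates in the abstract. With oblivious initial states, a single guess $d_0$ gives the known-dimension rate for all $d\in[d_0,d_0^2]$.

**Theorem 5 (Lower bounds).** Let $d\ge65$, $H\ge2$, $B=2$ and $R\ge d^{5/2}H^3$. In each case below, there are features, rewards, a rule for the initial states and a game $M_0$ of dimension $1$ with the following property. If an algorithm has expected regret at most $R$ on $M_0$, then on some game of dimension at most $d$, with the same features and rewards, its expected regret is

- **(a)** $\Omega(d^{3/2}H^2T/R)$, with one fixed initial state;
- **(b)** $\Omega(d^2H^2T/R)$, with adaptive initial states and a dummy max-player.

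**Remark 6.** For large $T$, taking $R=\tilde\Theta(d_0H\sqrt T)$ shows that the terms $d^{3/2}/d_0$ and $d^2/d_0$ in Theorem 4 cannot be improved. The term $dH\sqrt T$ is necessary even when $d$ is known (Chen et al., 2022). Theorem 5(b) with $H=2$ also shows that $d^2\sqrt T$ is the optimal rate for nested linear bandits with adaptively chosen action sets.

The next result shows that, at $H=2$, no dummy-player construction can prove Theorem 5(a).

**Theorem 7 (One player).** Suppose $H=2$, the initial state is fixed and one player has a single action. There is an algorithm that, for every $d$ and every game of dimension at most $d$, has regret $\tilde O(d\sqrt K)$ with probability at least $1-\delta$.

This matches the linear bandit lower bound for known $d$ (Dani et al., 2008).

**Remark 8.** Informally, the three exponents come from three testing thresholds. A squared model error, summed over the samples, becomes detectable at size about $1$ if the learner can repeat its measurements. It must reach $\sqrt d$ if an opponent forces the measurements to be spread out. It must reach $d$ if the available measurements react to past noise. With $d_0=1$, the regret is $dH\sqrt T$ times this threshold.

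## 6 Conclusions and Future Work

We determined the cost of an unknown dimension in linear mixture self-play. Up to logarithmic factors, it is a factor $\sqrt d$ for oblivious initial states and a factor $d$ for adaptive ones. The equivalence between one and two players that holds for known dimension fails here, already at horizon two.

Our results leave the single-agent exponent between $1$ and $3/2$ for longer horizons and for general oblivious initial states. The construction in Theorem 5(a) uses simultaneous moves, so the exponent for turn-based games with a fixed initial state also remains open.

## Appendix A. Proof of Results in Section 5

### A.1 Proof of Lemma 3

We use two published results. Part (a) below is Lemma 11 of Abbasi-Yadkori et al. (2011). Part (b) is a special case of Theorem 4.3 of Zhou and Gu (2022).

**Lemma 9.** Let $\lambda\le1\le L$, let $x_t\in\mathbb R^j$ satisfy $\|x_t\|\le L$, and put $Z_n=\lambda I+\sum_{t\le n}x_tx_t^\top$.

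**(a)** $\sum_{t\le K}\min\{1,\|x_t\|^2_{Z_{t-1}^{-1}}\}\le2j\log(1+KL^2/\lambda)$.

**(b)** Suppose $x_t$ is predictable and $\eta_t$ is a martingale difference with conditional variance at most $1$. Suppose also that $|\eta_t|\le2L$ and $|\eta_t|\min\{1,\|x_t\|_{Z_{t-1}^{-1}}\}\le1$. With probability at least $1-\delta'$, for all $n\le K$,
$$
\Big\|\sum_{t\le n}x_t\eta_t\Big\|^2_{Z_n^{-1}}=O\Big(j\log^2\frac{2KL}{\lambda\delta'}\Big).
$$

For each run, condition on the preceding history and imagine continuing the run to episode $K$ while ignoring the tests. The actual run is an initial segment of this continuation. All concentration statements below refer to the continuation. For large $C$, they hold together for all runs, streams, dimensions and episodes with probability at least $1-\delta/2$.

The fold of an episode is independent of its trajectory, so we may reveal it either before or after the episode.

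**Variance estimates.** Apply Lemma 9(b) to half the noise of each unweighted regression. The parameter error in the $\Lambda_q$-norm is then at most $\sqrt{\alpha D}$. Hence, at every $z$,
$$
|\hat v-\mathbb V_hV|\le\omega\le1/H+H\omega^2.
$$
This proves the first part of (5).

**Correctly specified regressions.** Let $\eta_t=y_t-\langle x_t,\theta_h^*\rangle$. Since $\sigma^2\ge1/H+H\ell_D^2\ge2\ell_D$, we have
$$
\|x_t\|\le\sqrt H,\qquad |\eta_t|\le2\sqrt H,\qquad |\eta_t|\,\ell_j/\sigma\le2\ell_D/\sigma^2\le1.
$$
Apply Lemma 9(b) to $\eta_t\mathbf 1\{\sigma^2(z_t)\ge\mathbb V_hV(z_t)\}$. The indicators are predictable, and they all equal one on the preceding event.

The estimator (1) is the $\Sigma$-projection of the ridge estimator onto a convex set. For $j\ge d$ this set contains $\theta_h^*$, so the projection does not increase the error. Therefore
$$
\|\hat\theta_j-\theta_h^*\|_\Sigma^2\le\alpha j
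\qquad(j\in\mathcal J,\ j\ge d).\tag{6}
$$

**Test 1.** If $c=d$, then (6) and the triangle inequality show that Test 1 never fires. If $c\le d$ and it does not fire, then $\Delta=\theta_h^*-\hat\theta_c$ satisfies
$$
\|\Delta\|_\Sigma\le3\sqrt{\alpha d}.\tag{7}
$$
Neither test fires on empty folds. This proves the lemma in the adaptive mode.

**Test 2.** We need two further lemmas, proved in Appendix B.

**Lemma 10.** Put $S_l(u)=\sum_{t\in F_l}\min\{\langle x_t,u\rangle^2,1/D\}$. With high probability, at all times,
$$
S_l(u)\le2S_{l'}(u)+\alpha
$$
for all folds $l,l'$ and all $u\in\mathbb R^D$ with $\|u\|\le2B$.

**Lemma 11.** Suppose the initial states are oblivious. Let $f_l=(\langle x_t,\Delta\rangle)_{t\in F_l}$, and let $\Pi^\circ$ be the projector defining $U_{l,j}$ with its diagonal set to zero. Then $\|\Pi^\circ\|\le1$. With high probability, at each time and for each $j$, more than half of the folds $l\ge1$ satisfy
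$$
|U_{l,j}-f_l^\top\Pi^\circ f_l|\le\tfrac12\|f_l\|^2+11\sqrt j.\tag{8}
$$

Assume that $c\le d$ and that Test 1 does not fire. The matrix $\Sigma$ increases during a run, and $\sigma^2\ge\kappa\ell_D^2$ in every episode. So every stored vector, in any fold, has $\|x_t\|^2_{\Sigma^{-1}}\le1/\kappa$. By (7),
$$
\langle x_t,\Delta\rangle^2\le9\alpha d/\kappa\le1/D.\tag{9}
$$
In particular, $S_l(\Delta)=\|f_l\|^2$ for every fold.

Suppose $c=d$. By (6) and Lemma 10, $\|f_l\|^2\le3\alpha c$. Every fold satisfying (8) then has
$$
U_{l,j}\le\tfrac92\alpha c+11\sqrt j\le5\alpha(c+\sqrt j).
$$
Thus Test 2 never fires, and $c$ never exceeds $d$. The error bound in (5) follows from (6).

Suppose instead that $c<d$ and that Test 2 does not fire. Take $j=d$. Some fold satisfies both (8) and $U_{l,d}\le5\alpha(c+\sqrt d)$. Since $\Delta\in\mathbb R^d$, we have $\Pi f_l=f_l$. By (9) and $\operatorname{tr}\Pi\le d$,
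$$
f_l^\top\Pi^\circ f_l\ge\|f_l\|^2-1.
$$
It follows that
$$
\|f_l\|^2\le10\alpha(c+\sqrt d)+24\sqrt d\le11\alpha(c+\sqrt d).
$$
Lemma 10 now gives
$$
\|\Delta\|_\Sigma^2=\|f_0\|^2+\lambda\|\Delta\|^2\le22\alpha(c+\sqrt d)+\alpha+4\le24\alpha(c+\sqrt d).\qquad\blacksquare
$$

### A.2 Proof of Theorem 4

Round $d$ up to a power of two. If $d^2H^2+d^3H>\sqrt T$, then
$$
\mathrm{Regret}(K)\le2T=O(d^4H^4+d^6H^2).
$$
Otherwise $d\le D$ and $D^2H^2+D^3H\le\sqrt T$, and Lemma 3 applies.

Let $W_k$ be the sum of $\min\{1,\Gamma(z_h^k)\}$ over the $2H$ streams in episode $k$. Write $\mathbb E_k$ for expectation given the past and $s_1^k$. The following lemma is proved in Appendix B.

**Lemma 12.** If $c\le d$ and (5) holds in episode $k$, then
$$
\mathrm{gap}_k/H\le12\beta^2/\gamma_d+2\mathbb E_kW_k.
$$

We first sum the bonuses over $F_0$, for one run and one stream. Since $\ell_j^2/\sigma^2\le1$, Lemma 9(a) gives
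$$
\sum_{F_0}\sum_{j\in\mathcal J}\gamma_j\frac{\ell_j^2}{\sigma^2}
=\tilde O\Big(\sum_{j\in\mathcal J}j\gamma_j\Big)=\tilde O\big(c\sqrt{K/H}\big).
$$
Next,
$$
\min\{1,e\}\le\min\{1,H\omega^2\}+4\kappa\ell_D^2/\sigma^2.
$$
This is immediate if $H\omega^2\ge1$, and otherwise follows from $\sigma^2\le3+\kappa\ell_D^2$. By Lemma 9(a), the right side sums to $\tilde O(D^2H+D^3)$.

There are $2H$ streams and $O(\iota)$ runs, and $c\le d$. With $X_k=W_k\mathbf 1\{\text{episode }k\text{ enters }F_0\}$, we obtain
$$
\sum_kX_k=\tilde O\big(d\sqrt T+D^2H^2+D^3H\big)=\tilde O(d\sqrt T).
$$

Since $X_k\in[0,2H]$, we have $\mathbb E_k\exp(-X_k/(2H))\le\exp(-\mathbb E_kX_k/(4H))$. Hence, with probability at least $1-\delta/2$,
$$
\sum_k\mathbb E_kW_k=(\alpha+1)\sum_k\mathbb E_kX_k
\le(\alpha+1)\Big(2\sum_kX_k+4H\log\frac2\delta\Big)=\tilde O(d\sqrt T).
$$

Finally, $K\beta^2/\gamma_d=\beta^2d\sqrt T/c$ and $c\ge d_0$. Substituting the two values of $\beta^2$ and summing Lemma 12 proves the theorem. $\blacksquare$

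### A.3 Proof of Theorem 5

**Common construction.** Let $p\ge64$ be the largest even integer below $d$. Put $n=\lfloor H/2\rfloor$ and $G=H-n$. The parameters $\epsilon,\tau>0$ chosen below satisfy $G\epsilon\le1/2$ and $p\tau\le1/2$.

Play starts in a waiting state. At each step, the min-player either waits, with reward zero, or places a *bet* $b\in\{\pm1\}^p$. A bet gives reward $G\epsilon+a(b)$, where the max-player's action $a$ is a function with values in $[-1/2,1/2]$. It also moves the game to an absorbing state $y\in\{\pm1\}$. That state pays $y$ in each of the last $G$ steps, and zero earlier.

Each bet has a direction $x\in\mathbb R^p$ with $\|x\|^2\le p$, determined by the state and $b$.

- In $M_0$, the outcome $y$ is always uniform.
- In $M_{h,\vartheta}$, where $h\le n$ and $\vartheta\in\{\pm\tau\}^p$, a bet at step $h$ has $\mathbb Ey=\langle\vartheta,x\rangle$. Bets at other steps have uniform outcomes.

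Let $\phi_1$ be the kernel of $M_0$ divided by $\sqrt2$. For bets, let $\phi_{1+i}(y\mid z)=yx_i/(2\sqrt{2p})$, and let these features vanish elsewhere. Then $\|\phi_V\|\le1$. The parameters are $(\sqrt2,0)$ or $(\sqrt2,\sqrt{2p}\,\vartheta)$, and both have norm at most $2$.

Once $h$ is chosen, let $P_0$ and $P_\vartheta$ be the laws of the history, including the learner's randomness, in $M_0$ and $M_{h,\vartheta}$. Let $\bar P$ and $\bar{\mathbb E}$ refer to a uniformly random $\vartheta$. For random signs with means $u$ and $u'$, we use the chi-square bound
$$
\mathrm{KL}\le(u-u')^2/(1-u'^2).\tag{10}
$$

**Proof of (a).** There is one waiting state, and $x=b$. The max-player's actions are $a(b)=\pm b_ib_j/2$ for $i\ne j$. Set
$$
\epsilon=\frac{nGp^{3/2}}{2304R},\qquad \tau=\frac{6\epsilon}p,\qquad N=\frac{8R}{nG\epsilon}.
$$
Then $N\sqrt p\,\tau^2=1/8$. The assumption on $R$ gives $2pG\epsilon\le1$.

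*Step 1: the cost of exploration.* For a min-player policy $\nu$, let
$$
C_h=\mathbb E_\nu\big[bb^\top\mathbf 1\{\text{bet at step }h\}\big].
$$
This matrix is the same in all our games and for every joint policy with marginal $\nu$. Its diagonal entries equal the probability $q_h$ of betting at step $h$. Define
$$
\chi_h=G\epsilon q_h+\tfrac12\max_{i\ne j}|C_h(i,j)|.
$$
Since $\|C_h\|\le q_h+p\max_{i\ne j}|C_h(i,j)|$,
$$
\chi_h\ge G\epsilon\|C_h\|.\tag{11}
$$

The max-player does not affect transitions, so $V_1^{*,\nu}=\sum_{h'}\chi_{h'}$ in $M_0$. Also $V_1^{\pi,*}\le0$, because the min-player can always wait. We can therefore fix $h\le n$ such that $\mathbb E_0\sum_k\chi_h^k\le R/n$.

In $M_{h,\vartheta}$, the Cauchy–Schwarz inequality, $q_h\le\|C_h\|$ and (11) give
$$
V_1^{*,\nu}\ge\chi_h-G\sqrt{q_h\,\vartheta^\top C_h\vartheta}
\ge G\|C_h\|(\epsilon-\tau\sqrt p)\ge0.\tag{12}
$$

*Step 2: the perturbation is unlikely to be detected.* Modify the learner so that it stops betting from the first episode that would make $\sum_k\chi_h^k$ exceed $8R/n$. Under $P_0$, this happens with probability at most $1/8$.

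From now on, all laws refer to the modified learner. By (11), it always has $\sum_k\|C_h^k\|\le N$. By (10) and the chain rule, the mutual information $I$ between $\vartheta$ and the history satisfies
$$
I\le\mathbb E_\vartheta\mathrm{KL}(P_\vartheta\|P_0)\le\bar{\mathbb E}\sum_k\vartheta^\top C_h^k\vartheta\le Np\tau^2=\sqrt p/8.
$$

Let $m_k$ be the posterior mean of $\vartheta$ before episode $k$. The prior is a product measure, so the relative entropy of the posterior is at least the sum of those of its coordinates. Pinsker's inequality in each coordinate gives
$$
\bar{\mathbb E}\|m_{K+1}\|^2\le2\tau^2I.
$$

Under $\bar P$, a bet at step $h$ of episode $k$ has conditional mean outcome $\langle m_k,b\rangle$. The process $\|m_k\|^2$ is a submartingale, and $C_h^k$ is known before episode $k$. Thus
$$
\mathrm{KL}(\bar P\|P_0)
\le\bar{\mathbb E}\sum_k\|C_h^k\|\,\|m_k\|^2
\le N\,\bar{\mathbb E}\|m_{K+1}\|^2
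\le2N^2p\tau^4=\tfrac1{32}.
$$
The total variation distance is at most $1/8$. So under $\bar P$ the modification takes effect with probability at most $1/4$.

*Step 3: one policy protects against few perturbations.* For a max-player policy $\pi$, let
$$
\Theta(\pi)=\{\vartheta:V_1^{\pi,*}>-G\epsilon\text{ in }M_{h,\vartheta}\}.
$$
We claim that $\Theta(\pi)$ shatters no coordinate set $J$ with $|J|\ge p/3$.

Suppose it does. Let $\bar a$ be the mean action of $\pi$ at step $h$, viewed as a multilinear quadratic polynomial. Its average over the vectors with entries $\pm1$ on $J$ and $0$ elsewhere is zero. Hence some such vector $u$ has $\bar a(u)\le0$.

Choose $\vartheta\in\Theta(\pi)$ equal to $-\tau u$ on $J$. Let the min-player wait until step $h$ and then bet with independent coordinates of mean $u$. The expected payoff is
$$
G\epsilon+\bar a(u)+G\langle\vartheta,u\rangle\le G\epsilon-G\tau p/3=-G\epsilon.
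$$
This contradicts $\vartheta\in\Theta(\pi)$ and proves the claim.

By the Sauer–Shelah lemma and Hoeffding's inequality,
$$
|\Theta(\pi)|\le\sum_{i<p/3}\binom pi\le2^p\exp(-p/18).
$$
Fano's inequality now gives, for each $k$,
$$
\bar P\big(\vartheta\in\Theta(\pi^k)\big)\le\frac{18(I+\log2)}p\le\frac12.
$$

With probability at least $1/4$, the modified learner therefore agrees with the original one and $\vartheta\notin\Theta(\pi^k)$. By (12), $\mathrm{gap}_k\ge G\epsilon$ on this event. The original learner's expected regret, averaged over $\vartheta$, is at least
$$
KG\epsilon/4=\Omega(d^{3/2}H^2T/R).
$$

**Proof of (b).** The max-player has the single action $a\equiv0$. Set
$$
\epsilon=\frac{nGp^2}{6144R},\qquad \tau=\frac{16\epsilon}p,\qquad N=\frac R{nG\epsilon},
$$
so that $N\tau^2=1/24$.

A waiting state now records the step and vectors $u_1,\dots,u_H\in\mathbb R^p$, which stay fixed during the episode. The direction of a bet $b$ at step $h$ is the projection of $b$ onto $u_h^\perp$. At the start of an episode, the environment sets
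$$
u_h=\mathbb E_\vartheta\Big[\vartheta\prod_t\big(1+y_t\langle\vartheta,x_t\rangle\big)\Big],
$$
where the product runs over the earlier bets at step $h$. Only finitely many states can arise in $K$ episodes.

In $M_0$, each bet costs $G\epsilon$ in regret. Fix $h\le n$ at which the expected number of bets is at most $N$.

The product above is the likelihood ratio of $P_\vartheta$ to $P_0$. Each new direction is orthogonal to $u_h$, so by induction the average of this ratio over $\vartheta$ is identically $1$. Consequently
$$
\bar P=P_0,
$$
and $u_h$ is the posterior mean of $\vartheta$. Every available bet thus has posterior mean outcome zero, and the learner's expected payoff in each episode is nonnegative.

It remains to show that the optimal payoff is negative on average. Let $\vartheta^{(i)}$ be $\vartheta$ with coordinate $i$ flipped. By (10) and $\bar P=P_0$,
$$
\mathbb E_\vartheta\sum_i\mathrm{KL}(P_\vartheta\|P_{\vartheta^{(i)}})
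\le\tfrac{16}3\tau^2\,\bar{\mathbb E}\sum_t\|x_t\|^2\le6\tau^2pN=p/4.
$$
By Pinsker's and Jensen's inequalities, the total variation distance between $P_\vartheta$ and $P_{\vartheta^{(2i)}}$ is at most $1/2$ on average over $\vartheta$ and $i\le p/2$.

Fix an episode and write $u=u_h$. Call pair $i$ *wrong* if
$$
u_{2i-1}u_{2i}\vartheta_{2i-1}\vartheta_{2i}\le0.
$$
For any $u$, pair $i$ is wrong for at least one of $\vartheta$ and $\vartheta^{(2i)}$. The expected number of wrong pairs is therefore at least $\frac p2\cdot\frac12\cdot(1-\frac12)=p/8$.

For every real $t$, each wrong pair contributes at least $\tau^2$ to $\|\vartheta-tu\|^2$. So the projection $\vartheta_\perp$ of $\vartheta$ onto $u^\perp$ satisfies $\bar{\mathbb E}\|\vartheta_\perp\|^2\ge p\tau^2/8$.

Betting $b=-\vartheta/\tau$ at step $h$ has expected payoff $G(\epsilon-\|\vartheta_\perp\|^2/\tau)$, whose average is at most $-G\epsilon$. Thus $\bar{\mathbb E}\,\mathrm{gap}_k\ge G\epsilon$ for every $k$, and the average regret is at least
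$$
KG\epsilon=\Omega(d^2H^2T/R).\qquad\blacksquare
$$

### A.4 Proof of Theorem 7

By symmetry, assume that the min-player is the dummy. The optimal value $V_2^*$ at the last step is known, and we act greedily there. The problem becomes a linear bandit. Action $a$ gives the known reward $r_1(a)$ plus an observation in $[-1,1]$ with mean
$$
f(a)=\langle\phi_{V_2^*}(s_1,a),\theta_1^*\rangle.
$$

We use two standard facts.

- For a finite set of vectors in $\mathbb R^j$, there is a distribution $\rho$ on the set such that $\max g^2\le j\,\mathbb E_\rho g^2$ for every linear function $g$ (Kiefer and Wolfowitz, 1960).
- Suppose a class of $[-1,1]$-valued functions contains $f$ and has a sup-norm $1/n$-cover of size $\mathcal N$. Least squares on $n$ i.i.d. samples from $\rho$ satisfies $\mathbb E_\rho(\hat f-f)^2=O(\log(2\mathcal N/\delta')/n)$ with probability at least $1-\delta'$. This follows from Bernstein's inequality; see Györfi et al. (2002, Chapter 11).

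**The algorithm.** Initially all actions are active. In phase $i=0,1,\dots$, put
$$
\epsilon_i=2^{-i},\qquad D_i=\lceil\epsilon_i\sqrt K\rceil,\qquad \zeta=\epsilon_i^2/(\alpha D_i).
$$
Let $\rho$ be the Kiefer–Wolfowitz distribution for the first $D_i$ features of the active actions. For $c=1,2,4,\dots$, perform the following two steps until a fit is accepted.

1. **Fit.** Play $\lceil\alpha c/\zeta\rceil$ independent actions from $\rho$. Compute the least-squares fit $\hat f$ among linear functions of the first $\min\{c,D_i\}$ features that have parameter norm at most $B$ and values in $[-1,1]$.
2. **Check.** For each power of two $t\in[\zeta,1]$, draw $\lceil\alpha t/\zeta\rceil$ independent actions from $\rho$, and play each one $\lceil\alpha/t\rceil$ times. Flag a draw if its empirical mean differs from $\hat f$ by at least $\sqrt t$. Accept if, for every $t$, the flagged fraction is at most $\zeta/t$.

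After acceptance, discard each action whose value $r_1+\hat f$ is more than $2\epsilon_i$ below the largest active value. Stop after $K$ episodes.

**Accuracy of the check.** Put $g=\hat f-f$. By Hoeffding's inequality, with high probability all empirical means are accurate to $\sqrt t/2$. A draw is then flagged if $g^2\ge9t/4$, and is not flagged if $g^2<t/4$.

The acceptance threshold corresponds to at least $\alpha$ draws. Chernoff bounds and a union bound therefore give the following for every completed check.

- If $\mathbb E_\rho g^2\le\zeta/8$, the fit is accepted, because $\rho(g^2\ge t/4)\le\zeta/(2t)$ for all $t$.
- If the fit is accepted, then $\rho(g^2\ge9t/4)\le2\zeta/t$ for all $t$.

A completed check has $L\le1+\log_2K$ scales. Since $g^2\le4$, splitting its range into the intervals $[9t/4,9t/2)$ shows that an accepted fit satisfies
$$
\mathbb E_\rho g^2\le\tfrac92\zeta+9L\zeta\le\alpha\zeta=\epsilon_i^2/D_i.\tag{13}
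$$

**Regret.** Consider a phase with $\epsilon_i\sqrt K\ge d$. Then $g$ is linear in the first $D_i$ features, so (13) gives $|g|\le\epsilon_i$ on all active actions. By induction, an optimal action survives, and every action active in phase $i+1$ has gap at most $4\epsilon_i=8\epsilon_{i+1}$. The bound $8\epsilon_0$ holds trivially in phase zero.

Once $c\ge d$, the least-squares bound gives $\mathbb E_\rho g^2=O(\iota\zeta/\alpha)\le\zeta/8$, and the fit is accepted. The phase therefore lasts $\tilde O(d/\zeta)$ episodes and contributes regret
$$
\tilde O(\epsilon_i d/\zeta)=\tilde O(dD_i/\epsilon_i)=\tilde O(d\sqrt K).
$$

There are $O(\iota)$ such phases. From the first phase with $\epsilon_i\sqrt K<d$ onward, every active action has gap at most $8d/\sqrt K$. The remaining episodes contribute at most $8d\sqrt K$, whatever the later fits do. $\blacksquare$

## Appendix B. Proof of Lemmas in Appendix A

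### B.1 Proof of Lemma 10

Fix $u$ and distinct folds $l,l'$, and reveal each fold label after its episode. For $w\in[0,1/3]$, we have $\exp(w)+\exp(-2w)\le2$. The two labels are equally likely, so
$$
\exp\Big(\tfrac D3\big(S_l(u)-2S_{l'}(u)\big)\Big)
$$
is a nonnegative supermartingale. With probability at least $1-\delta'$, at all times,
$$
S_l(u)-2S_{l'}(u)\le\frac3D\log\frac1{\delta'}.
$$

The ball of radius $2B$ has a $1/T$-net of log-cardinality $O(D\iota)$, and each $S_l$ is $2K\sqrt H$-Lipschitz. A union bound over the net and the folds gives an additive error of $O(\iota+\log\alpha)$, which is at most $\alpha$ for large $C$. $\blacksquare$

### B.2 Proof of Lemma 11

Both $\Pi$ and its diagonal part lie between $0$ and $I$, so $\|\Pi^\circ\|\le1$. Also $\|\Pi^\circ\|_F^2\le j$.

Fix a stream at step $h$, a time and a dimension $j$. Condition on the initial states, all fold labels, the trajectories in $F_0$, and the other trajectories up to their actions at step $h$.

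In the continued run, the policies depend only on $F_0$, and the initial states do not react to the other folds. The next states at step $h$ in those folds are therefore conditionally independent, with their original laws. All $x_t$, the projectors and $\hat\theta_c$ are fixed by the conditioning.

The event on which the variance estimates are valid is determined by $F_0$. On that event, the residuals in fold $l$ are $f_l+\eta$, where $\eta$ has independent centered coordinates of variance at most $1$. We have
$$
U_{l,j}-f_l^\top\Pi^\circ f_l=2f_l^\top\Pi^\circ\eta+\eta^\top\Pi^\circ\eta.
$$
Since $\Pi^\circ$ has zero diagonal, the two terms on the right are centered and uncorrelated. Their variances sum to at most $4\|f_l\|^2+2j$.

By Chebyshev's inequality, with probability at least $3/4$ the deviation is at most
$$
2\sqrt{4\|f_l\|^2+2j}\le4\|f_l\|+3\sqrt j\le\tfrac12\|f_l\|^2+11\sqrt j.
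$$
The folds are conditionally independent, so more than half of them satisfy this bound except with probability $\exp(-\alpha/8)$. A union bound completes the proof. $\blacksquare$

### B.3 Proof of Lemma 12

Put $\varepsilon=\beta^2/(4\gamma_d)$. If $\varepsilon>1/8$, the claim follows from $\mathrm{gap}_k\le2H$. Assume $\varepsilon\le1/8$.

Fix a sign, omit it from $Q$ and $V$, and write $\tilde r_h=\pm r_h/H$. Since $\hat\theta_c-\theta_h^*\in\mathbb R^d$, (5) gives
$$
|\langle\phi_{V_{h+1}},\hat\theta_c-\theta_h^*\rangle|
\le\beta\ell_d
\le\gamma_d\frac{\ell_d^2}{\sigma^2}+\varepsilon\sigma^2
\le\Gamma+\xi_h,
$$
where $\xi_h=\varepsilon(\mathbb V_hV_{h+1}+2/H)$. The function $\tilde r_h+\mathbb P_hV_{h+1}$ takes values in the clipping interval of (4). Hence
$$
-\xi_h\le Q_h-\tilde r_h-\mathbb P_hV_{h+1}\le2\min\{1,\Gamma\}+\xi_h.\tag{14}
$$

Let $\rho$ be either $\mu^k$, or a Markov deviation of the chosen player against the other player's marginal. In both cases the CCE property gives $V_h(s)\ge\mathbb E_{\rho_h(s)}Q_h(s,a,b)$. Along a trajectory of $\rho$, define
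$$
Y_h=1-\sum_{t<h}\tilde r_t(z_t)-V_h(s_h)\in[0,2].
$$
Write $\mathbb E^h$ for expectation given the trajectory up to $s_h$. By (14),
$$
\mathbb E^hY_{h+1}\ge Y_h-\mathbb E^h\xi_h.\tag{15}
$$

The conditional variance of $Y_{h+1}$ is at least $\mathbb E^h\mathbb V_hV_{h+1}$. Using (15) and $x^2\ge Y_h^2+2Y_h(x-Y_h)$, we get
$$
\mathbb E^hY_{h+1}^2\ge Y_h^2+\mathbb E^h\mathbb V_hV_{h+1}-4\mathbb E^h\xi_h.
$$
Let $\Xi=\mathbb E_\rho\sum_h\xi_h$. Summing over $h$ gives $\mathbb E_\rho\sum_h\mathbb V_hV_{h+1}\le4+4\Xi$. Therefore $\Xi\le\varepsilon(6+4\Xi)$, and so $\Xi\le12\varepsilon$.

Summing (15) along each player's best response yields, at $s_1^k$,
$$
V_1^{*,\nu^k}/H\le V_1^++12\varepsilon,
\qquad
-V_1^{\pi^k,*}/H\le V_1^-+12\varepsilon.
$$
Now sum the upper bound in (14) along $\mu^k$ for both signs. The rewards cancel, and
$$
V_1^++V_1^-\le2\mathbb E_kW_k+24\varepsilon.
$$
Adding these inequalities gives $\mathrm{gap}_k/H\le48\varepsilon+2\mathbb E_kW_k$, as claimed. $\blacksquare$
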